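# A Short Proof of the Lukšan–Vlček Convergence Theorems for Armijo-Type Descent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lukšan and Vlček showed that their restarted Armijo-type method for $f(x)=0$ drives the residual to zero unless its line search fails. They also showed that a sufficiently large backtracking limit excludes this failure, if the Jacobian matrix is bounded and Lipschitz continuous on a set containing a level set of $\|f\|$ and has uniformly bounded inverses at the iterates. We give a short proof of both statements. One elementary lemma yields the decrease of the residual and, by the same inequality, keeps the argument inside the level set. No gradient estimate, integral remainder or separate localization is needed. The upper bound on the Jacobian matrix is dropped, Lipschitz continuity is used only on the level set, and the guaranteed steplength is at least the original one.

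**Keywords**

Nonlinear equations, inexact Newton methods, Armijo rule, restarts, global convergence

**AMS classification.** 65H10

## 1 Introduction

Consider the system

$$f(x)=0, \tag{1.1}$$

where $f:\mathcal R^n\to\mathcal R^n$ is continuously differentiable with Jacobian matrix $J(x)$. Vectors are measured in the Euclidean norm and matrices in the spectral norm. Fix a starting point $x_1$ and numbers $\overline F\ge\|f(x_1)\|$, $\overline\Delta\ge0$, and put

$$\mathcal L=\{x:\|f(x)\|\le\overline F\},\qquad \mathcal D=\{x:\|x-y\|\le\overline\Delta\text{ for some }y\in\mathcal L\}.$$

Lukšan and Vlček [6] work under two assumptions on these sets. We keep their labels throughout.

**A1:** *$\|J(x)\|\le\overline J$ for all $x\in\mathcal D$.*

**A2:** *$\|J(y)-J(x)\|\le\overline L\|y-x\|$ for all $x,y\in\mathcal D$.*

The value $\overline\Delta=0$ is allowed. It gives $\mathcal D=\mathcal L$, a set which need not be convex or bounded. We never use A1, and we use A2 only on $\mathcal L$.

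The methods in question have the form

$$x_{i+1}=x_i+\alpha_is_i, \tag{1.2}$$

where $s_i$ approximately solves $A_is+f_i=0$ and $A_i$ approximates $J_i$. Here $f_i=f(x_i)$ and $J_i=J(x_i)$. We also write $F(x)=\frac12\|f(x)\|^2$ and $F_i=F(x_i)$.

The global convergence result of [6] consists of two theorems. The first says that $f_i\to0$ if the line search never fails, and that $x_i$ converges to a solution if, in addition, the $A_i^{-1}$ are uniformly bounded. The second carries the analytic work: under A1, A2 and a uniform bound on the $J_i^{-1}$, it bounds the number of backtracking steps when $A_i=J_i$.

Line searches for inexact Newton methods are treated in [1], [2], [4] and [5]. The shortest previous argument known to us integrates $J$ along the trial segment, as in [5], [8] and [9]. To obtain the second theorem from it, one must also prove that the segment stays where A2 holds. Our proof replaces both steps by one. Its tool is the classical "largest point" proof of the mean value inequality [3, Section 8.5], applied to an inequality which itself implies membership in $\mathcal L$.

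Section 2 states the algorithm and proves both theorems, without relying on any cited result. Section 3 compares the proof with the earlier ones.

## 2 Descent methods

We first recall the class of methods from [6]. Fix constants $0\le\overline\omega<1$, $0<\underline\rho<1$ and $0<\underline\beta\le\overline\beta<1$.

**Definition 1** *The iteration (1.2) is an Armijo-type descent method if it obeys two rules.*

*D1: Every direction satisfies*

$$\|A_is_i+f_i\|\le\overline\omega\|f_i\|. \tag{2.1}$$

*D2: Trial steplengths start at $\alpha_i^1=1$ and are reduced so that $\underline\beta\alpha_i^j\le\alpha_i^{j+1}\le\overline\beta\alpha_i^j$. The steplength $\alpha_i$ is the first trial value $\alpha$ for which*

$$F(x_i+\alpha s_i)\le\bigl(1-2\underline\rho(1-\overline\omega)\alpha\bigr)F_i. \tag{2.2}$$

Two further assumptions of [6] will be used.

**A3:** *The matrices $J_i$ are invertible and $\|J_i^{-1}\|\le1/\underline J$ for all $i$.*

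**A5:** *The matrices $A_i$ are invertible and $\|A_i^{-1}\|\le1/\underline A$ for all $i$.*

If $A_i$ is invertible, then (2.1) gives

$$\|s_i\|\le(1+\overline\omega)\|A_i^{-1}\|\,\|f_i\|. \tag{2.3}$$

The following lemma asks for information about $J$ only at points where the residual has not increased.

**Lemma 1** *Let $x,s\in\mathcal R^n$, $0<\alpha\le1$ and $\sigma\ge0$. Suppose that*

$$\|J(y)s+f(x)\|<(1-\sigma)\|f(x)\| \tag{2.4}$$

*at every point $y=x+ts$, $0\le t\le\alpha$, for which $\|f(y)\|\le\|f(x)\|$. Then*

$$\|f(x+\alpha s)\|\le(1-\sigma\alpha)\|f(x)\|.$$

**Proof** Put $e(t)=f(x+ts)-(1-t)f(x)$ and $c=(1-\sigma)\|f(x)\|$. Since $e$ is continuous and $e(0)=0$, there is a largest $t\in[0,\alpha]$ with $\|e(t)\|\le ct$. For this $t$,

$$\|f(x+ts)\|\le(1-t)\|f(x)\|+ct=(1-\sigma t)\|f(x)\|. \tag{2.5}$$

Thus (2.4) applies to $y=x+ts$, and it says that $\|e'(t)\|<c$. Consequently

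$$\|e(t+h)\|\le ct+h\|e'(t)\|+o(h)\le c(t+h)$$

for all small $h>0$. Maximality forces $t=\alpha$, and (2.5) is the assertion. □

The algorithm of [6] adds restarts to Definition 1. Since the theorems concern infinite sequences, we regard its stopping tests as switched off. As in [6], Step 3 is assumed to deliver a direction.

**Algorithm 1**

**Data:** The constants above, integers $0<\underline j\le\overline j_1\le\overline j_2$, and $0<\overline k\le\infty$.

**Step 1:** Start from $x_1$ with $i=k=1$.

**Step 2:** (Stopping tests on $\|f_i\|$ and $i$, switched off here.)

**Step 3:** If $k=1$, take $A_i=J_i$. Find $s_i$ satisfying (2.1).

**Step 4:** Try $\alpha_i^j$, $j=1,2,\dots$, as in D2. At the first success define $x_{i+1}$ by (1.2) and pass to Step 5. If a trial with $j>\overline j_2$ is rejected while $k=1$, the algorithm *fails*. If a trial with $j>\overline j_1$ is rejected while $k>1$, reset $k$ to 1 and return to Step 3.

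**Step 5:** If $j\le\underline j$ and $k\le\overline k$, choose $A_{i+1}$ by any rule and increase $k$ by one. Otherwise reset $k$ to 1. Increase $i$ by one and return to Step 2.

The next two statements contain Theorems 1 and 2 of [6]. The first is the usual geometric series argument, as in [6].

**Theorem 1** *If Algorithm 1 never fails in Step 4, then $f_i\to0$. If A5 also holds, then $x_i$ converges to a point $x^\star$ with $f(x^\star)=0$.*

**Proof** An accepted steplength has been reduced at most $\overline j_2$ times, so $\alpha_i\ge\underline\beta^{\overline j_2}$. Since $1-2u\le(1-u)^2$, condition (2.2) gives $\|f_{i+1}\|\le\lambda\|f_i\|$ with $\lambda=1-\underline\rho(1-\overline\omega)\underline\beta^{\overline j_2}\in(0,1)$. Hence $f_i\to0$. Under A5, (2.3) yields $\|x_{i+1}-x_i\|\le2\lambda^{i-1}\|f_1\|/\underline A$. So $x_i$ converges, and its limit solves (1.1) by continuity. □

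**Theorem 2** *Assume A3, and assume A2 at least on $\mathcal L$. Put*

$$K=\frac{\overline L\,\overline F(1+\overline\omega)^2}{\underline J^2},\qquad \underline\alpha=\frac{(1-\underline\rho)(1-\overline\omega)}{K+1}. \tag{2.6}$$

*If $x_i\in\mathcal L$, $A_i=J_i$ and D1 holds, then every $\alpha\in(0,\underline\alpha]$ satisfies (2.2). Hence, for any integer $\overline j_2$ with $\overline\beta^{\overline j_2}\le\underline\alpha$, rule D2 finds a steplength $\alpha_i\ge\underline\beta^{\overline j_2}$ after at most $\overline j_2$ reductions. This choice of $\overline j_2$ does not depend on $i$.*

**Proof** By (2.3), $\overline L\|s_i\|^2\le K\|f_i\|$. If $f_i=0$, then $s_i=0$ and (2.2) is trivial, so let $f_i\ne0$. Fix $\alpha\in(0,\underline\alpha]$ and put $\sigma=\underline\rho(1-\overline\omega)+\alpha/2$.

A point $y=x_i+ts_i$ with $0\le t\le\alpha$ and $\|f(y)\|\le\|f_i\|$ lies in $\mathcal L$. Therefore D1 and A2 give

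$$\|J(y)s_i+f_i\|\le\overline\omega\|f_i\|+\overline L\alpha\|s_i\|^2\le(\overline\omega+K\alpha)\|f_i\|<(1-\sigma)\|f_i\|. \tag{2.7}$$

The last inequality is just $(K+\frac12)\alpha<(1-\underline\rho)(1-\overline\omega)$. Taking $y=x_i$ shows in particular that $\sigma<1$. By Lemma 1,

$$F(x_i+\alpha s_i)\le(1-\sigma\alpha)^2F_i\le(1-2\sigma\alpha+\alpha^2)F_i=\bigl(1-2\underline\rho(1-\overline\omega)\alpha\bigr)F_i,$$

which is (2.2). Finally, after $j$ reductions the trial value lies in $[\underline\beta^j,\overline\beta^j]$, so it is accepted for some $j\le\overline j_2$. □

The two theorems combine as follows. By (2.2), all iterates lie in $\mathcal L$. Each iteration is restarted at most once, and failure is possible only when $A_i=J_i$. Thus, if A2 holds on $\mathcal L$, A3 holds and $\overline\beta^{\overline j_2}\le\underline\alpha$, Algorithm 1 never fails and $f_i\to0$. Under A5 the iterates also converge to a solution.

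We add three comments on Theorem 2.

1) In our notation, the threshold given in [6, (2.8)] under A1–A3 is

$$\frac{(1-\underline\rho)(1-\overline\omega)}{K+(1+\overline\omega)^2\,\overline J^2/\underline J^2}.$$

Since $1\le\|J_i\|\,\|J_i^{-1}\|\le\overline J/\underline J$, it does not exceed $\underline\alpha$. Every value of $\overline j_2$ recommended there is therefore covered by Theorem 2.

2) The proofs use only that $f$ is continuous on $\mathcal R^n$ and differentiable at the points of $\mathcal L$. No inner product occurs, so they are valid for any vector norm and its subordinate matrix norm.

3) If the threshold is allowed to change, A2 can be weakened to uniform continuity of $J$ on $\mathcal L$. Let $m$ be the modulus of continuity and put $C=(1+\overline\omega)/\underline J$. In (2.7), the bound $(\overline\omega+K\alpha)\|f_i\|$ becomes $(\overline\omega+C\,m(\alpha C\overline F))\|f_i\|$. The proof then works for any $\underline\alpha\in(0,1]$ with $C\,m(\underline\alpha C\overline F)+\underline\alpha/2<(1-\underline\rho)(1-\overline\omega)$.

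## 3 Review of earlier proofs

We now set the proof of Theorem 2 beside the earlier arguments and identify what it borrows.

1) *The gradient argument.* The proof in [6] applies the mean value theorem to $F$, bounds the directional derivative of $F$, and derives a Lipschitz estimate for the gradient $J^Tf$. That estimate needs an integral representation and is the reason for A1. Assumptions A1 and A2 are applied along the trial segment without a check that it lies in $\mathcal D$. Theorem 2 and comment 1 of Section 2 show that the conclusion of [6], including its constant, is nevertheless correct.

2) *The residual argument.* The closest earlier proofs integrate $J$ along the segment and obtain, for $0\le\alpha\le1$, an estimate of the form

$$\|f(x_i+\alpha s_i)\|\le\bigl(1-(1-\overline\omega)\alpha\bigr)\|f_i\|+\tfrac12\overline L\alpha^2\|s_i\|^2. \tag{3.1}$$

See [5, Chapter 8], [2, Chapter 3], [9, Lemma 7] and, for $\overline\omega=0$, [8]. This route also avoids A1, and the idea of estimating $\|f\|$ instead of $F$ comes from it. It requires the Lipschitz bound on the whole segment. In [8] the bound is assumed on a ball shown to contain the iterates, and in [9] it is assumed along each full step.

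Under the hypotheses of [6], inequality (3.1) can be false. Let $n=1$ and let $f$ be any smooth, strictly increasing function equal to $\arctan x$ on $[-2,2]$. Take $x_1=2$, $\overline F=\arctan2$ and $\overline\Delta=0$. Then $\mathcal D=[-2,2]$, and A1–A3 hold with $\overline J=\overline L=1$ and $\underline J=1/5$. The full Newton step ends at $2-5\arctan2<-3$, where $|f|$ can be made arbitrarily large.

So (3.1) has to be supplemented. When $\overline\Delta>0$, one can impose $\alpha\|s_i\|\le\overline\Delta$, but the threshold then depends on $\overline\Delta$, unlike that of [6]. For the full result one adds a continuation argument, which applies (3.1) up to the first exit from $\mathcal L$ and shows that this exit cannot come early.

3) *The present argument.* Lemma 1 has only the continuation step. The inequality $\|e(t)\|\le ct$ implies both the required decrease and membership in $\mathcal L$. Hence there is no remainder estimate to prove first, and $J$ is examined at just one point besides $x_i$. This is the simplification we claim. In the special case where $J$ is Lipschitz continuous on all of $\mathcal R^n$, no localization is needed and the route through (3.1) is about as short.

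The ingredients of Lemma 1 are classical. The maximality argument is that of [3, Section 8.5], and versions which use the derivative only at points of contact with a barrier are known as fencing theorems [7]. The comparison curve $(1-t)f(x)$ is the image of the Newton path [2]. We have not found them combined in this way in the analysis of the Armijo rule.

## Bibliography

[1] Bank, R.E., and Rose, D.J., *Global Approximate Newton Methods,* Numerische Mathematik, Vol. 37, pp. 279-295, 1981.

[2] Deuflhard, P., *Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms,* Springer, Berlin, 2004.

[3] Dieudonné, J., *Foundations of Modern Analysis,* Academic Press, New York, 1960.

[4] Eisenstat, S.C., and Walker, H.F., *Globally Convergent Inexact Newton Methods,* SIAM Journal on Optimization, Vol. 4, pp. 393-422, 1994.

[5] Kelley, C.T., *Iterative Methods for Linear and Nonlinear Equations,* SIAM, Philadelphia, 1995.

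[6] Lukšan, L., and Vlček, J., *Computational Experience with Globally Convergent Descent Methods for Large Sparse Systems of Nonlinear Equations,* Technical Report No. V-668, Institute of Computer Science, Academy of Sciences of the Czech Republic, Prague, 1996.

[7] The mathlib Community, *The Mean Value Inequality and Equalities,* documentation of the module Mathlib.Analysis.Calculus.MeanValue.

[8] Polyak, B., and Tremba, A., *New Versions of Newton Method: Step-Size Choice, Convergence Domain and Under-Determined Equations,* arXiv:1703.07810, 2017.

[9] Potschka, A., *Backward Step Control for Hilbert Space Problems,* arXiv:1608.01863, 2016.
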